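\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\act}{\widehat{\mathcal P}}
\newcommand{\SC}{\mathsf{SC}^{*}}
\newcommand{\OPT}{\widetilde{\mathsf{SC}}}
\newcommand{\PoA}{\mathsf{PoA}}
\newcommand{\Or}{\mathsf O}
\newcommand{\De}{\mathsf D}
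\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dir}{dir}

\title{The Order of Phase Transitions in Routing Games\\ with Proportional Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonatomic multi-commodity routing games whose demands grow in fixed
proportions, at the demand levels where the set of shortest paths expands or
contracts. O'Hare, Connors, and Watling conjectured that the equilibrium social
cost is strictly steeper on the side of the smaller set. Cominetti, Dose, and
Scarsini proved this for affine costs, and proved the weak inequality for
$C^1$ costs with positive derivatives. We prove the weak inequality for all
nondecreasing $C^1$ costs, including Bureau of Public Roads (BPR) costs, and we
characterize equality. Equality can occur with BPR costs and a single commodity.
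Nevertheless, for BPR costs with positive free-flow times and a common integer
exponent, some derivative of the social cost always jumps, and the first one to
do so jumps in the conjectured direction. We determine exactly which orders are
possible: for quartic costs, they are the odd integers other than $3$ and $7$.
For strictly increasing $C^1$ costs and positive demands, the original strict
inequality holds for almost all free-flow times. The inequalities carry over to
the price of anarchy where the optimum social cost is sufficiently smooth.
\end{abstract}

\section{Introduction}

In a nonatomic routing game a large population of travelers shares a network.
The travel time on an edge is a nondecreasing function of its load. Travelers are
grouped into commodities, each with its own origin, destination, and demand. At a
Wardrop equilibrium everyone takes a shortest available path. The resulting total
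travel time, or social cost, may exceed the least one that a planner could
achieve, and the ratio of the two is the price of anarchy (PoA).

When the demand grows, the set of shortest paths changes at certain levels, called
breakpoints, and there the social cost and the PoA usually have kinks.
\citet{OCW} conjectured that if the set of shortest paths on one side of a
breakpoint is contained in the set on the other side, then both functions have a
strictly larger derivative on the side of the smaller set.

\citet{CDS} showed that the conjecture can fail when the proportions between the
demands change. For proportional demands, their Theorem~4.4 gives the strict
inequalities for affine costs, and weak inequalities for $C^1$ costs with strictly
positive derivatives. Neither case covers the Bureau of Public Roads (BPR) costs
$b_e+\alpha_ex^{\beta}$ with $\beta>1$. These are the standard costs in traffic
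assignment, usually with $\beta=4$, and their derivative vanishes on an empty
edge. That paper left open whether the weak inequalities hold for BPR costs, and
whether the strict ones hold for convex or BPR costs. We answer the first question
positively and the second negatively, and we prove a strict inequality that takes
the place of the conjectured one.

\subsection{Our Results}

Let the demand be proportional, and call a breakpoint \emph{nested} if one of its
two sets of shortest paths contains the other.

Theorem~\ref{th:first} applies to all nondecreasing $C^1$ costs. It writes the
jump in the derivative of the equilibrium social cost at a nested breakpoint as a
sum of squares, which gives the weak inequality. The jump is zero exactly when the
cost of every entering or leaving path is tangent to the equilibrium cost. This
happens in a single-commodity network with four vertices and BPR costs.

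Our main result, Theorem~\ref{th:order}, applies to BPR costs with positive
free-flow times and a common integer exponent $\beta\ge2$, and to a larger class
of analytic costs. At every nested breakpoint some derivative of the equilibrium
social cost jumps, and the first one that jumps is strictly larger on the side of
the smaller set of paths. The possible orders of this derivative are exactly
\[
\{1,5,9,\dots\}\cup\{2\beta+3,\ 2\beta+7,\ 2\beta+11,\dots\}.
\]
In particular, if there is no kink, then the social cost is four times
continuously differentiable. The theorem requires no nondegeneracy of the
equilibrium.

Theorem~\ref{th:generic} shows that, for strictly increasing $C^1$ costs and
positive demands, almost every choice of free-flow times makes all breakpoints
nested and all first-order inequalities strict.

The first-order statements also hold for the PoA when the optimum social cost is
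$C^1$, as it is for BPR costs. A statement of order $n$ holds for the PoA when the
optimum social cost is $C^n$. Examples show that neither the smoothness assumption
on the optimum nor the common exponent can simply be dropped.

\subsection{Related Work}

The equilibrium notion goes back to \citet{W}, and its formulation as a convex
program to \citet{BMW}. \citet{JP} showed that equilibrium costs have directional
derivatives even in cases where the loads do not. For one commodity and affine
costs, \citet{CDSmp} described the PoA between breakpoints, and \citet{VC} studied
how the slopes of the path costs change across them.

The closest work is \citet{CDS}. We use its model, and also its idea of comparing
the one-sided derivatives as the values of two nested quadratic programs. Its
proof differentiates the equilibrium flows, and for nonlinear costs it allows
edges with zero slope only if they contain no undirected cycle. It also gives an
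example of equality, with a nonconvex cost whose derivative vanishes at a positive
load.

More recently, \citet{WSW} studied the regularity of the PoA as a function of the
whole demand vector. They proved that, for $C^1$ costs, the equilibrium social
cost is $C^1$ in the interior of each region of fixed support. Our
Lemma~\ref{le:derivative} is a counterpart along curves, which also gives the
limits of the derivatives at a breakpoint. They further constructed a Wheatstone
network with $C^\infty$ costs in which the set of used paths changes while the
social cost stays smooth. All paths remain shortest in that example, so it has no
breakpoint in the present sense. \citet{DA} showed that with quartic BPR costs the
PoA can have a local maximum between breakpoints.

Two of our tools are familiar in optimization. Lemma~\ref{le:projection} rests on
the fact that weighted least-squares solutions are bounded independently of the
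weights \citep{St,BT}. Sard's theorem was used to obtain generic nondegeneracy by
\citet{SR}, and generic one-parameter programs were analyzed by \citet{JJT}.

\subsection{Organization of the paper}

Section~\ref{se:model} sets up the model. Section~\ref{se:smooth} studies the
equilibrium on each side of a breakpoint. Section~\ref{se:break} states the main
results, with examples, and Section~\ref{se:proofs} proves them.
Appendix~\ref{se:missing} contains two technical proofs and the networks that
realize all possible orders. Appendix~\ref{se:symbols} lists the notation.

\section{Routing games with variable demand}\label{se:model}

We are given a finite directed multigraph with edge set $\cE$, and continuous
nondecreasing costs $c_e\colon\R_+\to\R_+$. Each commodity $h$ in a finite set
$\cH$ may use a nonempty set $\cP^{(h)}$ of simple paths from its origin to its
destination. The disjoint union of these sets is $\cP$. A path flow
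$f\in\R^{\cP}$ has demand $Sf$ and load $\Delta f$, where
\[
(Sf)^{(h)}=\sum_{p\in\cP^{(h)}}f_p,\qquad (\Delta f)_e=\sum_{p\ni e}f_p .
\]
For $\mu\in\R_+^{\cH}$, the feasible loads form the polytope
$\cX_\mu=\{\Delta f: f\ge0,\ Sf=\mu\}$. We write $c(x)=(c_e(x_e))_{e\in\cE}$, and
$az$ denotes the componentwise product of $a,z\in\R^{\cE}$. A \emph{BPR cost} is a
function $b_e+\alpha_ex^{\beta_e}$ with $b_e,\alpha_e>0$ and $\beta_e\ge1$.

\subsection{Equilibria, regimes, and price of anarchy}

A nonnegative flow of demand $\mu$ is a \emph{Wardrop equilibrium} if each
commodity uses only its shortest paths for the edge lengths $c(\Delta f)$. The
equilibrium loads are the minimizers over $\cX_\mu$ of the convex function
\[
\Phi(x)=\sum_{e\in\cE}\int_0^{x_e}c_e(u)\,du .
\]
The vector $\tau(\mu)=c(x)$ is the same for all equilibrium loads $x$, and it is
continuous in $\mu$ \citep[Lemma~3.3]{CDS}. Hence, if the costs are strictly
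increasing, the equilibrium load $x^*(\mu)$ is unique and continuous. The
\emph{equilibrium cost} of $h$ and the \emph{excess cost} of $p\in\cP^{(h)}$ are
\[
\lambda^{(h)}(\mu)=\min_{q\in\cP^{(h)}}\sum_{e\in q}\tau_e(\mu),\qquad
g_p(\mu)=\sum_{e\in p}\tau_e(\mu)-\lambda^{(h)}(\mu).
\]
The equilibrium social cost, the optimum social cost, and the price of anarchy are
\[
\SC(\mu)=\ip{\mu}{\lambda(\mu)},\qquad
\OPT(\mu)=\min_{x\in\cX_\mu}\ip{x}{c(x)},\qquad
\PoA(\mu)=\frac{\SC(\mu)}{\OPT(\mu)} .
\]
Statements about the PoA presuppose $\OPT>0$. If every $c_e$ is $C^1$ and every
$x\mapsto xc_e(x)$ is convex, then $\OPT$ is $C^1$ \citep[Lemma~3.4]{CDS}.

A \emph{regime} is a set $\cR\subseteq\cP$ that meets every $\cP^{(h)}$. The
\emph{active regime} is $\act(\mu)=\{p: g_p(\mu)=0\}$. For a regime $\cR$ and
$v\in\R^{\cH}$, let
\[
\cX^{\cR}_v=\{\Delta f: f\in\R^{\cP},\ Sf=v,\ f_p=0\text{ for }p\notin\cR\},
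\qquad L_{\cR}=\cX^{\cR}_0 .
\]
Here the flows may be negative, so $\cX^{\cR}_v$ is a translate of the subspace
$L_{\cR}$. A vector $\eta\in\R^{\cE}$ is orthogonal to $L_{\cR}$ if and only if,
for each $h$, the sum $\sum_{e\in p}\eta_e$ has the same value $m^{(h)}$ for all
$p\in\cR\cap\cP^{(h)}$. In that case
\begin{equation}\label{eq:pairing}
\ip{\eta}{z}=\ip{m}{v}\quad\text{for all }z\in\cX^{\cR}_v .
\end{equation}
If $x$ is an equilibrium load at $\mu$ and $\act(\mu)=\cR$, then
\begin{equation}\label{eq:regime}
x\in\cX^{\cR}_\mu\quad\text{and}\quad c(x)\perp L_{\cR}.
\end{equation}

When the demand is a function $\mu(t)$, we abbreviate $\tau(\mu(t))$ to $\tau(t)$,
and similarly for the other quantities. The demand is \emph{proportional} if
$\mu(t)=tr$ for a fixed nonzero $r\in\R_+^{\cH}$.

\section{Smoothness of equilibria within a regime}\label{se:smooth}

When some cost derivatives vanish, the equilibrium loads need not be
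differentiable \citep[Example~3.6]{CDS}. We therefore begin with the edge costs.
The next two lemmas are proved in Appendix~\ref{se:missing}.

\begin{lemma}\label{le:projection}
Let $\cR$ be a regime. For all $a\in\R_+^{\cE}$ and $v\in\R^{\cH}$ there is
$z\in\cX^{\cR}_v$ with $az\perp L_{\cR}$. The vector $J_{\cR}(a,v)=az$ does not
depend on the choice of $z$, and $J_{\cR}$ is continuous on
$\R_+^{\cE}\times\R^{\cH}$.
\end{lemma}

\begin{lemma}\label{le:derivative}
Let the costs and the demand function be $C^1$. The vector
$a(t)=(c_e'(x_e))_{e\in\cE}$ is the same for all equilibrium loads $x$ at
$\mu(t)$, and it is continuous in $t$. On an open interval where $\act(t)=\cR$,
the map $\tau$ is $C^1$ and
\[
\tau'(t)=J_{\cR}\bigl(a(t),\mu'(t)\bigr).
\]
\end{lemma}

For higher derivatives we work with the following class of costs.

\begin{definition}\label{de:type}
Let $\beta\ge2$ be an integer. The costs are \emph{of type $\beta$} if each $c_e$
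is real-analytic on an open interval containing $[0,\infty)$, has $c_e'>0$ on
$(0,\infty)$, and satisfies either $c_e'(0)>0$ or
\begin{equation}\label{eq:flat}
c_e(x)=b_e+\alpha_ex^\beta+O(x^{\beta+1})\quad\text{as }x\to0,
\qquad\text{with }b_e,\alpha_e>0 .
\end{equation}
\end{definition}

This includes BPR costs with common exponent $\beta$. Analytic costs with positive
derivative on $[0,\infty)$ are of type $\beta$ for every $\beta$. Given $\bar t$,
we call an edge \emph{flat} if $c_e'(x_e^*(\bar t))=0$. For costs of type $\beta$,
a flat edge has $x^*_e(\bar t)=0$ and satisfies \eqref{eq:flat}.

\begin{theorem}\label{th:analytic}
Let the costs be of type $\beta$, let the demand be proportional, and let
$\bar t>0$.
\begin{enumerate}
\item[\textup{(a)}] On each side of $\bar t$, and close enough to it, the active
regime is constant and $x^*$ coincides with an analytic map defined on a full
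neighborhood of $\bar t$.
\item[\textup{(b)}] If the regimes on the two sides are equal, then $x^*$ is
analytic at $\bar t$.
\end{enumerate}
\end{theorem}

The implicit function theorem is not available when flat edges form cycles. We use
instead the curve selection lemma \citep{Lo}: if a set $\Gamma\subseteq\R^k$ is
defined near a point $p$ of its closure by finitely many analytic equations and
inequalities, then there is an analytic arc $\gamma\colon(-1,1)\to\R^k$ with
$\gamma(0)=p$ and $\gamma((0,1))\subseteq\Gamma$. Part (b) will follow from
Lemma~\ref{le:compare}, whose proof uses only part (a).

\begin{proof}[Proof of Theorem~\ref{th:analytic}\,\textup{(a)}]
Fix $\sigma\in\{-1,1\}$, and write $t=\bar t+\sigma s$ and $x(s)=x^*(t)$ for small
$s\ge0$. The graph of $x(\cdot)$ over $s>0$ is defined by $s>0$, $x\in t\cX_r$, and
$\ip{c(x)}{ty-x}\ge0$ for every vertex $y$ of $\cX_r$. Select an analytic arc in
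this graph starting at $(0,x(0))$, and reparametrize it so that its first
coordinate is $u^M$ for an integer $M\ge1$. Then $x(s)$ is a convergent power
series in $s^{1/M}$. So are the differences of path costs, which therefore have
constant signs for small $s>0$. Thus the active regime is a constant $\cR$. Fixing
$z\in\cX^{\cR}_r$, we get from \eqref{eq:regime}
\begin{equation}\label{eq:series}
x(s)-(\bar t+\sigma s)z\in L_{\cR},\qquad c(x(s))\perp L_{\cR}.
\end{equation}

It remains to show that only integer exponents occur in $x(s)$. Otherwise, let $q$
be the smallest noninteger exponent that occurs, and write
\[
x(s)=P(s)+\rho s^q+o(s^q),
\]
where $P$ is a polynomial map and $\rho\ne0$. By \eqref{eq:series} we have
$\rho\in L_{\cR}$, and hence $\ip{\rho}{c(x(s))}=0$. For each edge with
$\rho_e\neq0$ there are $\gamma_e,m_e>0$ such that
\[
c_e(x_e(s))-c_e(P_e(s))=\gamma_e\rho_es^{m_e}(1+o(1)).
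\]
Indeed, there are three cases.
\begin{enumerate}
\item The edge is not flat. Then $m_e=q$ and $\gamma_e=c_e'(x_e(0))$.
\item The edge is flat and $P_e\not\equiv0$. The lowest term of $P_e$ is $\xi s^k$
with $1\le k<q$, and $\xi>0$ because $x_e\ge0$. Then $m_e=q+(\beta-1)k$ and
$\gamma_e=\beta\alpha_e\xi^{\beta-1}$.
\item The edge is flat and $P_e\equiv0$. Then $\rho_e>0$, $m_e=\beta q$, and
$\gamma_e=\alpha_e\rho_e^{\beta-1}$.
\end{enumerate}
Multiply by $\rho_e$ and sum. With $m=\min m_e$ and some $\gamma>0$, we obtain
\[
-\ip{\rho}{c(P(s))}=\gamma s^m(1+o(1)).
\]
The left side is analytic in $s$, so $m$ is an integer. In the first two cases
$m_e$ is not an integer and is smaller than $\beta q$. Hence all edges with
$\rho_e\ne0$ fall in the third case. But then the left side is constant, a
contradiction.
\end{proof}

\section{Behavior at nested breakpoints}\label{se:break}

We now compare the two sides of a demand level at which the active regime changes.

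\begin{definition}
A point $\bar t>0$ is a \emph{breakpoint} if, for some $\varepsilon>0$, the active
regime equals $\cR^-$ on $(\bar t-\varepsilon,\bar t)$ and $\cR^+$ on
$(\bar t,\bar t+\varepsilon)$, with $\cR^-\neq\cR^+$. It is an \emph{expansion} if
$\cR^-\subset\cR^+$, a \emph{contraction} if $\cR^-\supset\cR^+$, and \emph{nested}
in either case. At a nested breakpoint, the \emph{$n$th jump} of a function $F$ is
\[
[F]_n=\begin{cases}
F^{(n)}(\bar t^-)-F^{(n)}(\bar t^+)&\text{at an expansion},\\
F^{(n)}(\bar t^+)-F^{(n)}(\bar t^-)&\text{at a contraction},
\end{cases}
\]
provided that these one-sided limits exist.
\end{definition}

Thus $[F]_n>0$ means that the $n$th derivative is larger on the side of the smaller
regime. In this notation, the conjecture formulated in
\citet[Conjecture~4.2]{CDS} reads as follows.

\begin{conjecture}[\citealp{OCW}]\label{co:OCW}
Suppose that the costs are strictly increasing with positive second derivative,
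and that the demand is piecewise affine and nondecreasing. Then $[\SC]_1>0$ and
$[\PoA]_1>0$ at every nested breakpoint.
\end{conjecture}

The known counterexample has nonproportional demands. The following one has a
single commodity.

\begin{example}\label{ex:seven}
Let $\beta\ge2$ be an integer. A demand $t$ travels from $\Or$ to $\De$ and may use
every path of this network:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
Edge&Cost&Load at $t=8$\\\hline
$\Or\to v_1$&$\frac52+\frac12(x/3)^\beta$&3\\
$\Or\to v_1$&$\frac{11}4+\frac14x^\beta$&1\\
$\Or\to v_2$&$3+x^\beta$&1\\
$\Or\to v_2$&$\frac{11}3+\frac13(x/3)^\beta$&3\\
$v_1\to\De$&$\frac{13}5+\frac25(x/4)^\beta$&4\\
$v_2\to\De$&$\frac85+\frac25(x/4)^\beta$&4\\
$v_1\to v_2$&$1+x^\beta$&0
\end{tabular}
\end{center}
At $t=8$ all paths cost $6$. This is the network $G_3$ of
Appendix~\ref{se:missing}, where we prove that $8$ is an expansion at which the
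paths through $v_1\to v_2$ become active and start carrying flow, and that $\SC$ is
$C^4$ near $8$. Since $\OPT$ is $C^1$, we get $[\SC]_1=[\PoA]_1=0$. For $\beta=2$
all the hypotheses of Conjecture~\ref{co:OCW} are satisfied.
\end{example}

For proportional demand the first jump of $\SC$ can vanish, but it is never
negative.

\begin{theorem}\label{th:first}
Let the costs be nondecreasing and $C^1$, and let the demand be proportional. Let
$\bar t$ be a nested breakpoint with regimes $\cR\subsetneq\cQ$, and put
$a=a(\bar t)$. Then
\begin{equation}\label{eq:jump}
[\SC]_1=\bar t\sum_{e:\,a_e>0}\frac{([\tau_e]_1)^2}{a_e}\ \ge\ 0 .
\end{equation}
The jump is zero if and only if, for every $p\in\cQ\setminus\cR$, we have
$g_p'(t)\to0$ as $t\to\bar t$ from the side of $\cR$. If $\OPT$ is $C^1$ near
$\bar t$, then $[\PoA]_1=[\SC]_1/\OPT(\bar t)$.
\end{theorem}

Our main theorem gives a strict inequality at every nested breakpoint. Let
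\[
\cN_\beta=\{1+4i: i=0,1,\dots\}\cup\{2\beta+3+4i: i=0,1,\dots\}.
\]

\begin{theorem}\label{th:order}
Let $\beta\ge2$ be an integer.
\begin{enumerate}
\item[\textup{(i)}] Let the costs be of type $\beta$, let the demand be
proportional, and let $\bar t$ be a nested breakpoint. Then there is
$n\in\cN_\beta$, called the \emph{order} of $\bar t$, such that $\SC$ is $C^{n-1}$
near $\bar t$ and
\[
[\SC]_n>0 .
\]
If $\OPT$ is $C^n$ near $\bar t$, then $\PoA$ is $C^{n-1}$ near $\bar t$ and
$[\PoA]_n>0$.
\item[\textup{(ii)}] Every $n\in\cN_\beta$ is the order of an expansion in a
single-commodity game with at most five vertices, in which all paths are allowed
and all costs are BPR with exponent $\beta$.
\end{enumerate}
\end{theorem}

Vanishing first jumps are exceptional. So are the breakpoints that are not nested,
at which no inequality holds in general \citep[Example~4.8]{CDS}.

\begin{theorem}\label{th:generic}
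Let the functions $c_e$ be strictly increasing and $C^1$, and let $\mu(t)=tr$ with
$r^{(h)}>0$ for all $h$. For Lebesgue-almost every $b\in\R_+^{\cE}$, every
breakpoint of the game with costs $b_e+c_e$ is nested and has $[\SC]_1>0$. If the
maps $x\mapsto xc_e(x)$ are convex, it also has $[\PoA]_1>0$.
\end{theorem}

\begin{remark}
Theorem~\ref{th:first} gives both weak inequalities for BPR costs, even when the
exponents are noninteger and vary between edges. It also contains the known strict
inequalities for affine costs. In that case $a(t)$ is constant, so by
Lemma~\ref{le:derivative} each $g_p$ with $p\in\cQ\setminus\cR$ is affine on the
side of $\cR$. It is positive there and vanishes at $\bar t$, so its slope is not
zero.
\end{remark}

\begin{remark}
The set $\cN_4$ consists of the positive odd integers other than $3$ and $7$. If
$\beta$ is odd, then $\cN_\beta=\{1,5,9,\dots\}$. Hence, for analytic costs with
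positive derivative on $[0,\infty)$, every order is congruent to $1$ modulo $4$.
\end{remark}

\begin{remark}
For BPR costs with common exponent $\beta$, the marginal cost $c_e(x)+xc_e'(x)$
equals $c_e(\theta x)$, where $\theta=(\beta+1)^{1/\beta}$. The optimum load is
therefore $x^*(\theta t)/\theta$, a scaling found in \citet{OCW}. By
Theorem~\ref{th:analytic}, the hypothesis on $\OPT$ in Theorem~\ref{th:order}\,(i)
can then fail only if $n>1$ and $\theta\bar t$ is also a breakpoint.
\end{remark}

The last two examples concern the hypotheses of the theorems.

\begin{example}
Some assumption on $\OPT$ is needed, even for costs with positive derivatives. Take
two parallel edges with the same $C^1$ cost, which has positive derivative and
equals $6x-x^2$ on $[0,2.9]$. Each edge carries a commodity of demand $3t/2$ that
has no alternative, and a third commodity of demand $t$ may use both. The feasible
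loads are $t(2\pm y)$ with $|y|\le1/2$, and for $t$ near $1$ their social cost is
\[
48t^2-16t^3+12t^2(1-t)y^2 .
\]
The equilibrium has $y=0$, whereas the derivative of the optimum cost drops by $3$
at $t=1$. Add a fourth commodity of demand $t$ on two separate parallel edges with
costs $x$ and $1+x$. Then $t=1$ is an expansion with $[\SC]_1=1/2$ and
$[\OPT]_1=3$, so
\[
[\PoA]_1=\frac{1/2-3\,\PoA(1)}{\OPT(1)}<0 .
\]
Thus the PoA statement in \citet[Theorem~4.4\,(i)]{CDS} should be read with the
convexity hypothesis of their Lemma~3.4, which its proof invokes.
\end{example}

\begin{example}
Theorem~\ref{th:order}\,(i) fails if the exponent in \eqref{eq:flat} may depend on
the edge. Give cost $x$ to $\Or\to v_1$ and $v_2\to\De$, and cost $1+x+(x-1/4)^2$
to $\Or\to v_2$ and $v_1\to\De$. Join $v_1$ to $v_2$ by two edges with costs
$1+x^2$ and $1+x^3$. For $\phi$ near $0$, let $u\ge0$ solve $u^2+u^3+u^6=\phi^2$.
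Send $1/4+\phi$ along each outer path, and $u^3$ and $u^2$ along the two middle
paths, respectively. All four paths then have the same cost $\lambda$, and
\[
t=\tfrac12+2\phi+\phi^2-u^6,\qquad \lambda=t+1+\phi^2 .
\]
Here $u$ is an analytic function of $|\phi|$, with
$u^6=\phi^6-3|\phi|^7+O(\phi^8)$. So the one-sided expansions of $\phi(t)$ at
$t=1/2$ first differ in degree $7$, and those of $t\lambda(t)$ in degree $8$. Now
add a separate commodity of demand $64t$ on the network $G_5$ of
Appendix~\ref{se:missing}. It has an expansion of order $9$ at $t=1/2$. The whole
game has an expansion there, and the first derivative of $\SC$ that jumps is the
eighth.
\end{example}

\section{Proofs of Theorems~\ref{th:first}, \ref{th:order},
and~\ref{th:generic}}\label{se:proofs}

The first-order results follow from Lemma~\ref{le:derivative}, so we prove them
first. For Theorem~\ref{th:order}\,(i) we continue the two analytic branches of the
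equilibrium across the breakpoint and compare them. Part (ii) is proved in
Appendix~\ref{se:missing}.

\begin{proof}[Proof of Theorem~\ref{th:first}]
Choose $z\in\cX^{\cR}_r$ with $az\perp L_{\cR}$, and $w\in\cX^{\cQ}_r$ with
$aw\perp L_{\cQ}$. By Lemmas~\ref{le:projection} and~\ref{le:derivative},
$\tau'(t)$ tends to $az$ from the side of $\cR$ and to $aw$ from the side of $\cQ$.
The derivative of $\lambda^{(h)}$ is the sum of the $\tau_e'$ along any active path
of $h$. By \eqref{eq:pairing}, the corresponding limits of $\ip{r}{\lambda'(t)}$
are $\ip{az}{z}$ and $\ip{aw}{w}$. Since $\SC(t)=t\ip{r}{\lambda(t)}$ and $\lambda$
is continuous,
\[
[\SC]_1=\bar t\,\bigl(\ip{az}{z}-\ip{aw}{w}\bigr)
=\bar t\sum_{e\in\cE}a_e(z_e-w_e)^2 .
\]
The last equality holds because $z-w\in L_{\cQ}$, so that $\ip{aw}{z-w}=0$. As
$[\tau_e]_1=a_e(z_e-w_e)$, this is \eqref{eq:jump}.

The jump vanishes if and only if $az=aw$. Since $z\in\cX^{\cQ}_r$, the uniqueness
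in Lemma~\ref{le:projection} gives
\begin{equation}\label{eq:equality}
[\SC]_1=0\iff az\perp L_{\cQ}.
\end{equation}
For $p\in\cP^{(h)}$ and $q\in\cR\cap\cP^{(h)}$, the limit of $g_p'$ from the side
of $\cR$ is $\sum_{e\in p}a_ez_e-\sum_{e\in q}a_ez_e$. These limits vanish for all
$p\in\cQ\setminus\cR$ exactly when $az\perp L_{\cQ}$. The formula for $[\PoA]_1$
follows from the quotient rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:generic}]
Extend each $c_e$ to a $C^1$ function on $\R$. For a nonempty face $F$ of $\cX_r$,
let $\dir F$ be the subspace parallel to its affine hull $\aff F$. For nonempty
faces $F\subsetneq F'$, consider the $C^1$ map
\[
\Psi_{F,F'}\colon(0,\infty)\times\aff F\times(\dir F')^\perp\to\R^{\cE},\qquad
\Psi_{F,F'}(t,y,\eta)=\eta-c(ty).
\]
Its domain has dimension $|\cE|+1-(\dim F'-\dim F)\le|\cE|$. In these dimensions
Sard's theorem holds for $C^1$ maps: the points where the derivative is not
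surjective have an image of measure zero. Take $b$ outside these finitely many null
sets, and consider the game with costs $b+c$.

Let $F(t)$ be the face of $\cX_r$ on which $\ip{\tau(t)}{\cdot}$ is minimal. A
nonnegative flow of demand $r$ has its load in $F(t)$ exactly when its support lies
in $\act(t)$. Since all components of $r$ are positive, some such flow has support
equal to $\act(t)$. Therefore
\[
\aff F(t)=\cX_r^{\act(t)},\qquad
F(t)\subseteq F(t')\iff\act(t)\subseteq\act(t').
\]

Let $\bar t$ be a breakpoint, with faces $F^-\neq F^+$ on its two sides. By
continuity, both are contained in $F'=F(\bar t)$, and both contain
$\bar y=x^*(\bar t)/\bar t$. Thus $F=F^-\cap F^+$ is a nonempty face with
$F\subsetneq F'$, and
\[
b=\Psi_{F,F'}(\bar t,\bar y,\tau(\bar t)).
\]
By the choice of $b$, the derivative at this point is surjective. Hence
$\dim F'=\dim F+1$, and the derivative is bijective. No face lies strictly between
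$F$ and $F'$, so $\{F^-,F^+\}=\{F,F'\}$. The breakpoint is therefore nested, and
its regimes $\cR\subsetneq\cQ$ satisfy $\aff F=\cX^{\cR}_r$ and $\dir F'=L_{\cQ}$.

Suppose that $[\SC]_1=0$. By \eqref{eq:equality}, there is $z\in\aff F$ with
$az\perp\dir F'$, where $a=a(\bar t)$. The derivative of $\Psi_{F,F'}$ is
$(\dot t,\dot y,\dot\eta)\mapsto\dot\eta-a(\dot t\,\bar y+\bar t\,\dot y)$, and it
vanishes on the nonzero vector $(1,(z-\bar y)/\bar t,az)$. This is a contradiction,
so $[\SC]_1>0$. Under the convexity assumption $\OPT$ is $C^1$, and
Theorem~\ref{th:first} gives $[\PoA]_1>0$.
\end{proof}

We turn to Theorem~\ref{th:order}\,(i). Let the costs be of type $\beta$, let the
demand be proportional, and let $\bar t>0$ be a point at which one of the two
one-sided regimes contains the other. We allow them to be equal. Write
$t=\bar t+\sigma s$, with $\sigma\in\{-1,1\}$ chosen so that the active regime is
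$\cR$ for small $s<0$ and $\cQ\supseteq\cR$ for small $s>0$.

By Theorem~\ref{th:analytic}\,(a) there are maps $x^-(s)$ and $x^+(s)$, analytic
near $0$, that equal $x^*(t)$ for $s\le0$ and for $s\ge0$, respectively. By
\eqref{eq:regime} and the identity theorem, for all small $s$ of either sign,
\begin{equation}\label{eq:continued}
x^-(s)\in\cX^{\cR}_{tr},\quad c(x^-(s))\perp L_{\cR},\qquad
x^+(s)\in\cX^{\cQ}_{tr},\quad c(x^+(s))\perp L_{\cQ}.
\end{equation}
A continued branch may have negative entries. There we use the analytic
continuation of $c_e$, which need not be monotone, so convexity of $\Phi$ is not
available. Define
\begin{gather*}
d(s)=x^+(s)-x^-(s)\in L_{\cQ},\\
D(s)=\Phi(x^-(s))-\Phi(x^+(s)),\qquad W(s,s')=-\ip{c(x^-(s'))}{d(s)} .
\end{gather*}

\begin{lemma}\label{le:compare}
If $d\not\equiv0$, there are an even integer $N$ with $N-1\in\cN_\beta$ and
constants $\kappa,\kappa'>0$ such that, as $s\to0$,
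\[
D(s)=\kappa s^N+o(s^N),\qquad W(s,s)=\kappa's^N+o(s^N).
\]
\end{lemma}

\begin{proof}
Put $A_e(s,u)=c_e'\bigl((1-u)x_e^+(s)+ux_e^-(s)\bigr)$ for $u\in[0,1]$. By
\eqref{eq:continued} we have $\ip{c(x^+(s'))}{d(s)}=0$ for all small $s,s'$.
Taylor's formula therefore gives
\begin{align}
D(s)&=\sum_e d_e(s)^2\int_0^1(1-u)A_e(s,u)\,du,\label{eq:D}\\
W(s,s')&=\sum_e d_e(s)\,d_e(s')\int_0^1A_e(s',u)\,du.\label{eq:W}
\end{align}
We consider only edges with $d_e\not\equiv0$. Let $\ord$ denote the order of
vanishing at $s=0$, and set
\[
j_e=\ord d_e,\qquad
k_e=\begin{cases}\min\{\ord x_e^-,\ord x_e^+\}&\text{if $e$ is flat},\\
0&\text{otherwise},\end{cases}\qquad
N_e=(\beta-1)k_e+2j_e .
\]
Then $A_e(s,u)=O(s^{(\beta-1)k_e})$, uniformly in $u$. So the term of $e$ in $D(s)$
and in $W(s,\pm s)$ is $O(s^{N_e})$. Since $k_e\le j_e$ and $\beta\ge2$,
\begin{equation}\label{eq:bound}
N_e\le(\beta+1)j_e,\quad\text{with equality if and only if }k_e=j_e .
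\end{equation}
Let $N=\min_eN_e$, and call $e$ \emph{dominant} if $N_e=N$.

\smallskip
\emph{Step 1: every dominant edge has even $k_e$.}
Consider first any edge with $k_e$ odd. It is flat. The coefficient of $s^{k_e}$ is
nonnegative in $x_e^+$, because $x_e^+\ge0$ for $s>0$. It is nonpositive in
$x_e^-$, because $x_e^-\ge0$ for $s<0$. The two coefficients are not both zero.
Hence $j_e=k_e$, and the leading coefficient of $d_e$ is positive.

Suppose that such an edge is dominant. Then $N=(\beta+1)j$ for an odd $j$, and the
coefficient $\delta\in\R^{\cE}$ of $s^j$ in $d(s)$ is not zero. If $\delta_e\ne0$,
then $j_e\le j$, and \eqref{eq:bound} together with $N_e\ge N$ forces $k_e=j_e=j$.
By the previous paragraph, $e$ is flat and $\delta_e>0$. Consequently
\[
\ip{\tau(\bar t)}{\delta}=\sum_{e:\,\delta_e\ne0}b_e\delta_e>0 .
\]
This is impossible, since $\delta\in L_{\cQ}$ and
$\tau(\bar t)=c(x^+(0))\perp L_{\cQ}$.

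\smallskip
\emph{Step 2: the dominant terms are positive.}
Let $e$ be dominant. Uniformly in $u$,
\[
A_e(s,u)=s^{(\beta-1)k_e}\bigl(\omega_e(u)+o(1)\bigr).
\]
If $e$ is not flat, $\omega_e$ is the positive constant $c_e'(x^*_e(\bar t))$. If
$e$ is flat, then
$\omega_e(u)=\beta\alpha_e\bigl((1-u)\xi^++u\xi^-\bigr)^{\beta-1}$, where $\xi^\pm$
is the coefficient of $s^{k_e}$ in $x_e^\pm$. Since $k_e$ is even, $\xi^+$ and
$\xi^-$ are both nonnegative, and they are not both zero. In either case
$\omega_e>0$ on $(0,1)$. The two expansions now follow from \eqref{eq:D} and
\eqref{eq:W}, and $N$ is even.

\smallskip
\emph{Step 3: some dominant edge has odd $j_e$.}
Let $s>0$ be small and put $t'=\bar t-\sigma s$, so that $c(x^-(-s))=\tau(t')$ and
$\act(t')=\cR$. The load $x^+(s)$ comes from a nonnegative flow of demand $tr$,
while $x^-(s)\in\cX^{\cR}_{tr}$. By the definition of $\lambda$ and by
\eqref{eq:pairing},
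\[
\ip{\tau(t')}{x^+(s)}\ge\ip{\lambda(t')}{tr}=\ip{\tau(t')}{x^-(s)} .
\]
Thus $W(s,-s)\le0$. On the other hand, let $\hat d_e$ be the leading coefficient of
$d_e$. By \eqref{eq:W} and the first two steps,
\[
W(s,-s)=s^N\sum_{e\text{ dominant}}(-1)^{j_e}\,\hat d_e^{\,2}
\int_0^1\omega_e(u)\,du+o(s^N).
\]
Hence not all dominant edges have even $j_e$.

\smallskip
We conclude that $N=(\beta-1)k+2j$, with $k\ge0$ even and $j>k$ odd. If $4$ divides
$k$, then $N\equiv2\pmod4$. Otherwise $k=2+4i$ and $j=3+2i'$ with $i,i'\ge0$, and
$N=2\beta+4+4((\beta-1)i+i')$. In both cases $N-1\in\cN_\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:analytic}\,\textup{(b)}]
If $\cR=\cQ$, then $W\equiv0$ by \eqref{eq:continued}. Lemma~\ref{le:compare} forces
$d\equiv0$, so the two analytic branches coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:order}\,\textup{(i)}]
Now $\cR\subsetneq\cQ$. If $d\equiv0$, then $c(x^-(s))\perp L_{\cQ}$ for $s<0$, and
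all paths of $\cQ$ would be active on the side of $\cR$. So $d\not\equiv0$, and
Lemma~\ref{le:compare} applies.

On the two sides of $\bar t$, the derivative of $x^*(t)$ belongs to $\cX^{\cR}_r$
and to $\cX^{\cQ}_r$, respectively. By \eqref{eq:pairing}, on either side,
\[
t\,\frac{d}{dt}\Phi(x^*(t))=t\ip{\lambda(t)}{r}=\SC(t).
\]
Since $N$ is even, the analytic branch of $\SC$ from the side of $\cR$, minus the
branch from the side of $\cQ$, equals
\[
t\,\frac{d}{dt}D\bigl(\sigma(t-\bar t)\bigr)
=\bar t\,N\kappa\,(t-\bar t)^{N-1}+O\bigl((t-\bar t)^N\bigr).
\]
With $n=N-1\in\cN_\beta$, it follows that $\SC$ is $C^{n-1}$ near $\bar t$ and
$[\SC]_n=\bar t\,N!\,\kappa>0$. If $\OPT$ is $C^n$, the Leibniz rule shows that
$\PoA$ is $C^{n-1}$ and $[\PoA]_n=[\SC]_n/\OPT(\bar t)$.
\end{proof}

\begin{remark}
For the weak inequality, proportionality matters only to first order at $\bar t$.
Let $\mu$ be $C^1$, let $\bar\mu=\mu(\bar t)$ have positive components, and let
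$v=\mu'(\bar t)$ be nonnegative and nonzero. If $v$ is a multiple of $\bar\mu$, the
proof of Theorem~\ref{th:first}, with $v$ in place of $r$, still gives
$[\SC]_1\ge0$.

Otherwise the inequality fails in some game, by the mechanism of
\citet[Example~4.3]{CDS}. Choose commodities $h,k$ and a number $A$ with
$v^{(k)}/v^{(h)}<A<\bar\mu^{(k)}/\bar\mu^{(h)}$. Let $h$ choose between two edges
with costs $Ax+\bar\mu^{(k)}-A\bar\mu^{(h)}$ and $x$. Confine $k$ to the second
edge, and give each other commodity a private edge of cost $x$. Then $\bar t$ is an
expansion, and
\[
[\SC]_1=\frac{(A\bar\mu^{(h)}-\bar\mu^{(k)})(Av^{(h)}-v^{(k)})}{A+1}<0 .
\]
\end{remark}

\appendix
\section{Missing proofs}\label{se:missing}

\begin{proof}[Proof of Lemma~\ref{le:projection}]
The required vectors $z$ are the minimizers of the convex function
$\sum_ea_ez_e^2$ on $\cX^{\cR}_v$. Fix $v$. A nonempty intersection of
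$\cX^{\cR}_v$ with a closed orthant is a polyhedron that contains no line. Each of
its points $z$ can be written as $z'+z''$, with $z'$ in the convex hull of its
vertices and $z''$ in the orthant. Then $|z'_e|\le|z_e|$ for all $e$. So the union
$Z$ of these convex hulls is a compact set, independent of $a$, that contains a
minimizer for every $a\ge0$.

If $z$ and $w$ are two minimizers, then $\ip{az-aw}{z-w}=0$, whence $az=aw$. Thus
$J_{\cR}$ is well defined, and it is linear in $v$. Let $a^i\to a$, and choose
minimizers $z^i\in Z$. Every cluster point $z$ of $(z^i)$ lies in $\cX^{\cR}_v$ and
satisfies $az\perp L_{\cR}$. Hence $a^iz^i\to J_{\cR}(a,v)$. Continuity in $a$ and
linearity in $v$ give joint continuity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:derivative}]
Let $x$ and $y$ be equilibrium loads at $\mu(t)$. Then $c_e(x_e)=c_e(y_e)$. If
$x_e\ne y_e$, monotonicity makes $c_e$ constant between these points, so $c_e'=0$
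on the closed segment joining them. In all cases $c_e'$ is constant on that
segment, and $a(t)$ is well defined.

Let $t_i\to t$, and let $x^i$ be an equilibrium load at $\mu(t_i)$. The underlying
flows are bounded and the equilibrium conditions are closed, so every cluster point
of $(x^i)$ is an equilibrium load at $\mu(t)$. By the previous paragraph,
$a(t_i)\to a(t)$, and also
\[
a^i_e:=\int_0^1c_e'\bigl(x_e+u(x^i_e-x_e)\bigr)\,du\ \to\ a_e(t).
\]
Suppose that $t_i\ne t$ and $\act(t_i)=\act(t)=\cR$. By \eqref{eq:regime}, $x^i-x$
lies in $\cX^{\cR}_{\mu(t_i)-\mu(t)}$, and $a^i(x^i-x)=\tau(t_i)-\tau(t)$ is
orthogonal to $L_{\cR}$. Therefore
\[
\frac{\tau(t_i)-\tau(t)}{t_i-t}
=J_{\cR}\Bigl(a^i,\frac{\mu(t_i)-\mu(t)}{t_i-t}\Bigr)
\to J_{\cR}\bigl(a(t),\mu'(t)\bigr)
\]
by Lemma~\ref{le:projection}, and the limit is continuous in $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:order}\,\textup{(ii)}]
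Two parallel edges with costs $1+x^\beta$ and $2+x^\beta$ give an expansion at
$t=1$. The entering path has excess cost $1-t^\beta$ for $t<1$, so the order is $1$
by Theorem~\ref{th:first}. For each odd $j\ge3$ we now construct networks $G_j$ and
$G_j'$ with expansions of orders $2j-1$ and $2\beta+2j-3$. This covers the rest of
$\cN_\beta$.

\smallskip
\emph{The networks.}
Assign to the vertices $\Or,v_0,v_1,v_2,\De$ the heights $0,2,3,4,6$. An edge
\emph{with parameters $(K,w)$}, whose endpoints differ in height by $H$, has cost
\[
H+\frac{(x/K)^\beta-1}{w}.
\]
We always have $H\ge2$ and $w\ge1$, so this is a BPR cost. It equals $H+y$ when the
load is $K(1+wy)^{1/\beta}$. The network $G_j$ has vertices $\Or,v_1,v_2,\De$ and
the following edges:
\begin{itemize}
\item for $i=0,\dots,j$, an edge with parameters $\bigl(\binom ji,i+1\bigr)$, from
$\Or$ to $v_1$ if $i$ is odd and from $\Or$ to $v_2$ if $i$ is even;
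\item edges $v_1\to\De$ and $v_2\to\De$ with parameters $(2^{j-1},1+j/2)$;
\item the \emph{bridge} $v_1\to v_2$, with cost $1+x^\beta$.
\end{itemize}
To obtain $G_j'$, add the vertex $v_0$, edges $\Or\to v_0$ and $v_0\to\De$ with
parameters $(2^{j-1},1+j/2)$, and edges $v_0\to v_i$ with costs $i+x^\beta$ for
$i=1,2$.

Let $U(y)=2^{j-1}(1+(1+j/2)y)^{1/\beta}$. Let $U_1(y)$ and $U_2(y)$ be the sums of
$\binom ji(1+(i+1)y)^{1/\beta}$ over odd and even $i$, respectively. The finite
difference $\sum_i(-1)^{j-i}\binom ji(i+1)^k$ is $0$ for $k<j$ and $j!$ for $k=j$.
Since $j$ is odd and $0<1/\beta<1$,
\begin{equation}\label{eq:Udiff}
(U_1-U_2)(y)=\gamma y^j+O(y^{j+1}),\qquad\gamma=j!\binom{1/\beta}{j}>0 .
\end{equation}
Under the weights $2^{-j}\binom ji$, the number $i+1$ has mean $1+j/2$ and variance
$j/4$. Hence
\begin{equation}\label{eq:Usum}
(2U-U_1-U_2)(y)=\gamma'y^2+O(y^3),\qquad
\gamma'=-2^{j-2}j\binom{1/\beta}{2}>0 .
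\end{equation}
In particular, $U$, $U_1$, and $U_2$ have the same value $2^{j-1}$ and the same
derivative $\nu>0$ at $0$.

\smallskip
\emph{The equations.}
Give potential $0$ to $\Or$, its height plus $y_i$ to $v_i$, and $6+\ell$ to $\De$.
Let $z$ be the load of the bridge, and $z_i$ the load of $v_0\to v_i$, with
$z_1=z_2=0$ in $G_j$. We require every edge other than the bridge to have cost
equal to its potential difference. Flow conservation at $v_1$ and $v_2$ reads
\begin{equation}\label{eq:cons}
U_1(y_1)+z_1=U(\ell-y_1)+z,\qquad U_2(y_2)+z_2+z=U(\ell-y_2).
\end{equation}
In $G_j'$ we also have
\begin{equation}\label{eq:cons0}
U(y_0)=U(\ell-y_0)+z_1+z_2,\qquad y_i=y_0+z_i^\beta\quad(i=1,2).
\end{equation}
The cost of the bridge exceeds its potential difference by
\[
E=z^\beta+y_1-y_2 .
\]

Treat $(\ell,z)$ as parameters. In $G_j$ the unknowns are $(y_1,y_2)$, and the
equations linearized at the origin are $2\nu y_1=\nu\ell+z$ and
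$2\nu y_2=\nu\ell-z$. In $G_j'$ the unknowns are $(y_0,z_1,z_2)$, and the
linearized equations are
\[
2\nu y_0+z_1=\nu\ell+z,\qquad 2\nu y_0+z_2=\nu\ell-z,\qquad
2\nu y_0-z_1-z_2=\nu\ell .
\]
Both systems are nonsingular, so the unknowns are analytic functions of $(\ell,z)$
near the origin.

Put $\zeta_0=2^{-j-1}\gamma$ and $z=\zeta\ell^j$, with $\zeta\in[0,2\zeta_0]$. All
the estimates below hold as $\ell\to0$, uniformly in $\zeta$. The linearized
equations give $y_i=\ell/2+O(\ell^2)$ and $z_i=O(\ell^2)$. Subtracting the two
equations in \eqref{eq:cons} and using \eqref{eq:Udiff}, we get
\begin{equation}\label{eq:subtract}
(2\nu+o(1))(y_1-y_2)+z_1-z_2=2(\zeta-\zeta_0+o(1))\,\ell^j .
\end{equation}
We claim that, for some constant $B>0$,
\begin{equation}\label{eq:E}
E=B(\zeta-\zeta_0+o(1))\,\ell^m,\qquad
m=\begin{cases}j&\text{in }G_j,\\ j+2\beta-2&\text{in }G_j'.\end{cases}
\end{equation}
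In both cases $m<j\beta$, so $z^\beta=o(\ell^m)$. For $G_j$ the claim then follows
from \eqref{eq:subtract}. For $G_j'$, add the two equations in \eqref{eq:cons} and
subtract twice the first equation in \eqref{eq:cons0}. Since $y_i-y_0=O(\ell^4)$,
equation \eqref{eq:Usum} yields
\[
3(z_1+z_2)=(2U-U_1-U_2)(y_0)+O(\ell^4)=\gamma'\ell^2/4+O(\ell^3).
\]
Moreover $y_1-y_2=z_1^\beta-z_2^\beta=o(1)(z_1-z_2)$, so \eqref{eq:subtract} gives
$z_1-z_2=2(\zeta-\zeta_0+o(1))\ell^j$. Therefore $z_i=\gamma'\ell^2/24+O(\ell^3)$,
which is positive for small $\ell\neq0$, and
\[
y_1-y_2=\beta\,(\gamma'\ell^2/24)^{\beta-1}(1+o(1))(z_1-z_2).
\]
This proves \eqref{eq:E}.

\smallskip
\emph{The breakpoint.}
The number $m$ is odd. For small $\ell<0$ take $\zeta=0$, so that $z=0$ and $E>0$.
For small $\ell>0$, \eqref{eq:E} and the intermediate value theorem give
$\zeta=\zeta_0+o(1)$ with $E=0$. In both cases the loads are nonnegative and satisfy
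conservation on an acyclic graph, so they come from a path flow. The potentials
show that this flow is an equilibrium. Its active regime consists of the paths that
avoid the bridge when $\ell<0$, and of all paths when $\ell>0$. Its demand is the
flow leaving $\Or$, namely $t=\bar t+B'\ell+O(\ell^2)$ with $B'>0$, where
$\bar t=2^j$ in $G_j$ and $\bar t=3\cdot2^{j-1}$ in $G_j'$. By
Theorem~\ref{th:analytic}\,(a), $\bar t$ is an expansion.

Use the notation of Lemma~\ref{le:compare}, with $s=t-\bar t$. For $s<0$, under the
edge costs $c(x^-(s))$, the paths that avoid the bridge have a common cost, and
every other path exceeds it by the same amount $g(s)$. By analyticity this remains
true for all small $s$. Hence $W(s,s)=-g(s)z^+(s)$, where $z^+$ is the bridge
component of $x^+$. By \eqref{eq:E} with $\zeta=0$, we have $\ord g=m$. Since
$z=(\zeta_0+o(1))\ell^j$ for $\ell>0$, we have $\ord z^+=j$. Thus $N=m+j$, and the
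order $N-1$ is $2j-1$ in $G_j$ and $2\beta+2j-3$ in $G_j'$.
\end{proof}

\section{List of symbols}\label{se:symbols}

\begin{tabular}{p{.17\textwidth}p{.75\textwidth}}
$a(t)$&derivatives of the edge costs at equilibrium\\
$[F]_n$&$n$th derivative on the smaller regime minus that on the larger one\\
$g_p$&excess cost of path $p$\\
$J_{\cR}$&map defined in Lemma~\ref{le:projection}\\
$L_{\cR}$&loads of signed flows of zero demand supported in $\cR$\\
$\cN_\beta$&set of possible orders for costs of type $\beta$\\
$\act$&active regime\\
$\cR,\ \cQ$&smaller and larger regimes at a nested breakpoint\\
$r$&direction of a proportional demand\\
$\SC,\ \OPT$&equilibrium and optimum social costs\\
$\cX_\mu$&feasible loads for demand $\mu$\\
$\cX^{\cR}_v$&loads of signed flows of demand $v$ supported in $\cR$\\
$\lambda,\ \tau$&equilibrium costs of the commodities and of the edges\\
$\Phi$&Beckmann potential
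\end{tabular}

\end{document}
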